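\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}
\title{Consistent $L$-decomposable models for random orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random ordering is $L$-decomposable if, given which alternatives occupy the first $k$ places, their order is independent of the order of the others. We determine all strictly positive models with this property that are defined on menus of every size, depend only on the types of the alternatives (which may be repeated), and are consistent under deletion of alternatives. They are the Luce model in which one random type may have a head start, its reverse, and a two-sided Luce model, which has an explicit likelihood but violates the choice axiom. If the types form a connected space and the probabilities are continuous, only the Luce model and its reverse remain. In particular, a Thurstone model whose error distribution function is continuous, and strictly increasing on some interval, is $L$-decomposable on all menus if and only if the errors are Gumbel, up to sign.
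\end{abstract}

\section{Introduction}
A model for ordering data usually has to describe many menus of alternatives at once. Three requirements on such a model are natural.

$(i)$ The model is \emph{label-invariant}. Each alternative has a type, such as a vector of covariates, and the distribution of the ordering depends on the alternatives only through their types. Any finite list of types, with repetitions allowed, is a possible menu.

$(ii)$ The model is \emph{consistent}. Ordering a menu and then erasing an alternative gives the same distribution as ordering the smaller menu. All random utility models have this property.

$(iii)$ The model is \emph{$L$-decomposable}. On each menu, the sets of the best $k$ alternatives, $k=1,2,\ldots$, form a Markov chain. The likelihood is then a product over the stages of the ordering.

The Luce (or Plackett--Luce) model \cite{Luce,Plackett},
\begin{equation}\label{luce}
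p(\pi)=\prod_{k=1}^n \frac{\theta_{\pi(k)}}{\theta_{\pi(k)}+\cdots+\theta_{\pi(n)}},
\end{equation}
meets all three requirements. So does its reverse, which selects the worst alternative first. In this paper we find all other strictly positive models that do.

$L$-decomposability is due to Critchlow, Fligner and Verducci \cite{CFV}, who extracted it from Luce's ranking postulate. Csisz\'ar \cite{Cs1} treated it as a system of conditional independence relations. She showed that on a single menu of size $n$ it leaves $2^n(n/2-1)+1$ free parameters, and determined the relabellings that preserve it. The algebra of this large family was studied further in \cite{Cs2,SW}. In the list of examples in \cite{Cs1}, the order statistics models are represented by the Luce model alone. Our starting point is the question whether this is unavoidable.

The classical results in this direction assume more. Suppose that the probability $p_C(i)$ of choosing $i$ from $C$ is the same whether $C$ is the initial menu or the remainder of a larger one. Then consistency gives $p_C(i)=p_{C\cup j}(i)+p_{C\cup j}(j)p_C(i)$, which is the choice axiom; see Block and Marschak \cite{BM} and Strauss \cite{Strauss}. Requirement $(iii)$ makes no such comparison between menus. Yellott \cite{Yellott} proved that the choice axiom singles out the Gumbel law among Thurstone models, and the device of replicating alternatives goes back to his paper. Turvey \cite{Turvey} recently showed that, without further restrictions, independent utilities produce a family of dimension $\sum_{k=2}^n\binom nk(k-1)!$. For random compositions, the combination of consistency with a Markov property was studied by Gnedin and Pitman \cite{GP}.

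Our main result, Theorem \ref{main}, assumes neither independent utilities nor any regularity in the types. It shows that conditional independence comes close to implying the choice axiom, read from the top or from the bottom, and it lists the exceptions. One of them is a two-sided Luce model, which we have not found in the literature. In it some types follow the Luce model, the others follow its reverse, and an exponential variable couples the two groups. For continuous models on a connected space of types there are no exceptions.

The paper is organised as follows. Section 2 defines the models. Section 3 contains the classification: Section 3.1 derives a dichotomy from conditional independence, Section 3.2 solves the case of two types, Section 3.3 treats three types, and Section 3.4 completes the proof. Section 4 gives consequences, and examples showing the role of the assumptions. Section 5 is a short discussion, and Section 6 contains the proofs of Proposition \ref{product} and the lemmas.

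\section{Consistency and $L$-decomposability}
Let $\X$ be an arbitrary set of \emph{types}. An \emph{alternative} is an element of $\X\times\mathbb{N}$, and its first coordinate is its type. A \emph{menu} is a finite set of alternatives. In an ordering $\pi$ of a menu, $\pi(k)$ is the $k$th best alternative, and $\pi\{1:k\}=\{\pi(1),\ldots,\pi(k)\}$.

\begin{defi}
A \emph{model} assigns to every menu $S$ a distribution $p_S$ on its orderings, in such a way that type-preserving bijections between menus preserve the distributions, and $p_{S'}$ is the marginal of $p_S$ whenever $S'\subset S$. The model is \emph{strictly positive} if $p_S(\pi)>0$ for all $S$ and $\pi$.
\end{defi}

Thus a model is the law of a random linear order $\prec$ of all alternatives, in which alternatives of the same type are exchangeable. We write $A\prec B$ if all of $A$ precedes all of $B$. The \emph{reverse} of a model is the law of the opposite order. The past and the future of a Markov chain are independent given the present, and this characterises Markov chains. So requirement $(iii)$ takes the following form, which is invariant under reversal (compare \cite[Proposition 2]{Cs1}).

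\begin{defi}
A model is \emph{$L$-decomposable} if, for all disjoint menus $A$ and $B$, the order of $A$ and the order of $B$ are conditionally independent given $A\prec B$.
\end{defi}

Two types are \emph{twins} if every menu made of these two types is ordered uniformly. By Lemma \ref{rep} below, twins are interchangeable in every menu, so nothing is lost by identifying them. A model is \emph{reduced} if no two distinct types are twins.

We now define the models of the classification. Let $\theta_a>0$ be a weight for each type $a$, and let $\theta_i$ be the weight of the type of $i$. Let $E_i$ be independent standard exponential variables. Alternatives are ordered by increasing $X_i$; the choice $X_i=E_i/\theta_i$ gives the Luce model \eqref{luce}. The variables $(\xi,D)$ and $T$ below are independent of the $E_i$, and their infinite values are understood as limits.

\begin{defi}
Let $\xi$ be a random type with countably many possible values, and let $D\in[0,\infty]$ be random, with an arbitrary joint distribution. The \emph{Luce model with a head start} is given by
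\[ X_i=E_i/\theta_i-D \ \text{ if $i$ has type $\xi$},\qquad X_i=E_i/\theta_i\ \text{ otherwise}. \]
\end{defi}

\begin{defi}
Split $\X$ into nonempty sets $\X_+$ and $\X_-$. Let $T\in[0,\infty]$ satisfy
\[ P(T>t)=\gamma_0+\gamma e^{-t},\qquad t\geq 0, \]
where $\gamma>0$, $\gamma_0\geq0$, $\gamma_0+\gamma\leq1$, and $\gamma_0=0$ unless $|\X|=2$. The \emph{two-sided Luce model} is given by
\[ X_i=E_i/\theta_i\ \text{ for types in $\X_+$},\qquad X_i=T-E_i/\theta_i\ \text{ for types in $\X_-$}. \]
\end{defi}

Following \cite{Cs1}, a positive distribution is \emph{$L_S$-decomposable} if $p(\pi)$ is a product of functions of the sets $\pi\{1:k\}$. This clearly implies $L$-decomposability. In a two-sided model, write $S_\pm$ for the part of $S$ with types in $\X_\pm$, and $\theta_\pm(A)$ for the total weight of $A_\pm$.

\begin{prop}\label{product}
Strictly positive Luce models with a head start, and two-sided Luce models, are $L_S$-decomposable on every menu. In the two-sided model with $\gamma_0=0$, if $|S|=n$ and $S_+,S_-\neq\emptyset$, then
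\begin{equation}\label{formula}
p_S(\pi)=\frac{\gamma\prod_{i\in S}\theta_i}{(1+\theta_+(S))(1+\theta_-(S))}\ \prod_{k=1}^{n-1}\frac1{h(\pi\{1:k\})},
\end{equation}
where
\[
h(A)=\begin{cases}
\theta_-(A) & \text{if } A\subsetneq S_-,\\
\theta_+(S\setminus A) & \text{if } A\supsetneq S_-,\\[2pt]
\dfrac{\gamma\,\theta_+(S)\theta_-(S)}{(1+\theta_+(S))(1+\theta_-(S))-\gamma\,\theta_+(S)\theta_-(S)} & \text{if } A=S_-,\\[8pt]
1+\theta_-(A)+\theta_+(S\setminus A) & \text{otherwise.}
\end{cases}
\]
\end{prop}

\section{The classification}
\begin{thm}\label{main}
A strictly positive reduced model is $L$-decomposable if and only if it is a Luce model with a head start, the reverse of such a model, or a two-sided Luce model.
\end{thm}

Sufficiency is contained in Proposition \ref{product}. For necessity, we represent a model by a random monotone curve in a cube. Erasing one alternative mixes two Markov chains, and the mixture can be Markov only if that alternative has no influence on one side of the cut. Analytic continuation makes the choice of the side independent of the size of the menu. This leads to differential equations for the curve.

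\subsection{Curves and currents}
The first lemma holds for every model. For two types it is due to Choi and Evans \cite{CE}.

\begin{lem}\label{rep}
Let $\Y\subset\X$ be finite. There are random continuous distribution functions $F_a$, $a\in\Y$, on $[0,1]$, with $\sum_aF_a(t)=|\Y|t$, such that the model on $\Y$ is obtained as follows: given $F=(F_a)$, draw independent variables $X_i$, with distribution function $F_a$ for type $a$, and order them. In any representation of this kind by continuous distribution functions on the line, the curve traced by $F$ is almost surely determined by the order. In particular, its law is determined by the model.
\end{lem}

Hence $a$ and $b$ are twins if and only if $F_a\equiv F_b$ almost surely. At time $t$, type $a$ has \emph{started} if $F_a(t)>0$, has \emph{finished} if $F_a(t)=1$, and is \emph{running} if $0<F_a(t)<1$. It runs during an interval $(\sigma_a,\tau_a)$. Statements about the curve are meant almost surely, for any finite $\Y$ containing the types mentioned.

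For the rest of Section 3 the model is strictly positive and $L$-decomposable. Any finitely many types then run simultaneously with positive probability, because $P(A\prec B)>0$ when both $A$ and $B$ contain all of these types.

The \emph{current} of type $a$ is the probability measure $J_a$ on $[0,1]^\Y$ defined by
\[ J_a(\varphi)=\int\varphi\,dJ_a=E\int\varphi(F(t))\,dF_a(t). \]
If $i$ has type $a$, and $A_b,B_b$ denote the numbers of alternatives of type $b$ in $A,B$, then
\begin{equation}\label{flow}
P(A\prec i\prec B)=\int\prod_b z_b^{A_b}(1-z_b)^{B_b}\,J_a(dz).
\end{equation}
These are the joint probabilities of two consecutive states of the Markov chain in $(iii)$. Therefore \emph{an $L$-decomposable model is determined by its currents}.

Conditional independence and consistency interact in the next lemma.

\begin{lem}\label{either}
Let $A$, $B$, $\{j\}$ be disjoint menus. Then the order of $A$ has the same distribution given $A\prec B$ as given $A\prec B\cup j$, or the order of $B$ has the same distribution given $A\prec B$ as given $A\cup j\prec B$.
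\end{lem}

Fix a type $a$ and types $b,c\neq a$, where $b=c$ is allowed. Denote the coordinates belonging to $a,b,c$ by $x,u,v$; thus $u=v$ if $b=c$. We restrict the currents to
\[ \Omega=\{0<x<1,\ u>0,\ v<1\}. \]
A \emph{test monomial} is a function $m=x^r(1-x)^su^k(1-v)^l$ with positive integer exponents. It is positive on $\Omega$ and zero elsewhere.

\begin{lem}\label{moments}
A finite signed measure $\mu$ on $\Omega$ is determined by the moments $\mu(m)$. Let $\Phi_1,\Phi_2$ be polynomials in the moments $\mu_1(m),\mu_2(m),\ldots$ of finitely many such measures, regarded as functions of some of the exponents, with the others fixed. If $\Phi_1\Phi_2\equiv0$, then $\Phi_1\equiv0$ or $\Phi_2\equiv0$. If $\Phi_1=0$ for all large exponents, then $\Phi_1\equiv0$.
\end{lem}

The \emph{backward pair} and the \emph{forward pair} of the triple $(b,a,c)$ are the pairs of measures
\[ (xJ_b,\ uJ_a)\qquad\text{and}\qquad((1-x)J_c,\ (1-v)J_a) \]
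on $\Omega$. By \eqref{flow}, all their moments are positive. Let $y\in\{a,b,c\}$ have coordinate $z$. We say that a pair $(\mu,\nu)$ \emph{ignores} $y$ if
\[ \Delta(m)=\mu(zm)\nu(m)-\mu(m)\nu(zm)=0 \]
for all test monomials $m$. Replacing $z$ by $1-z$ only changes the sign of $\Delta$. So in this case the ratio $R(m)=\mu(m)/\nu(m)$ does not depend on the exponents of $z$ and $1-z$. Suppose a pair ignores a set of types, and fix the factor $m_0$ of $m$ belonging to the remaining coordinates. Then the marginals of $m_0\mu$ and $m_0\nu$ on the ignored coordinates are proportional, since their moments are.

\begin{prop}\label{dich}
Each $y\in\{a,b,c\}$ is ignored by the backward pair or by the forward pair.
\end{prop}
\begin{proof}
Let $A$ consist of $r+1$ alternatives of type $a$ and $k+1$ of type $b$. Let $B$ consist of $s+1$ alternatives of type $a$ and $l+1$ of type $c$, and let $j$ have type $y$. Consider the probability that $A\prec B$ and that a given alternative is last in $A$. For types $b$ and $a$, these probabilities are the moments of the two backward measures at $m(1-x)(1-v)$, by \eqref{flow}. Adding $j$ to $B$ multiplies the monomial by $1-z$. Hence in the first case of Lemma \ref{either} we have $\Delta_{\rm back}(m(1-x)(1-v))=0$. In the second case, the first element of $B$ gives $\Delta_{\rm forw}(mxu)=0$ in the same way. Thus the product of these two expressions vanishes for all $m$. By Lemma \ref{moments}, $\Delta_{\rm back}\equiv0$ or $\Delta_{\rm forw}\equiv0$.
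\end{proof}

\subsection{Two types}
\begin{prop}\label{two}
The restriction of the model to two types $a,b$ is a Luce model with a head start, the reverse of one, or a two-sided Luce model.
\end{prop}
\begin{proof}
Take $c=b$, so that $\Omega$ is the open unit square. Let $\Psi(x,u)$ be the probability that $F_b<u$ when $F_a$ first reaches $x$. For smooth $\varphi$ on the closed square, Fubini's theorem gives
\[ J_a(\varphi)=\int_0^1\varphi(x,1)\,dx-\iint\Psi\,\partial_u\varphi,\qquad
J_b(\varphi)=\int_0^1\varphi(0,u)\,du+\iint\Psi\,\partial_x\varphi. \]
So $\Psi$ determines the currents, and by Proposition \ref{product} it suffices to find a strictly positive model on our list with the same $\Psi$ almost everywhere. On $\Omega$ we have, in the sense of distributions,
\begin{equation}\label{stream}
J_a=\partial_u\Psi,\qquad J_b=-\partial_x\Psi.
\end{equation}

Suppose first that the forward pair ignores both types. Then $(1-x)J_b/\theta_b=(1-u)J_a/\theta_a$ for some $\theta_a,\theta_b>0$. By \eqref{stream}, $\Psi$ is a function of
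\[ \eta=\theta_b^{-1}\log(1-u)-\theta_a^{-1}\log(1-x). \]
This function is nonincreasing and nonconstant, with values in $[0,1]$. So $\Psi=P(W>\eta)$ almost everywhere, for a random variable $W\in[-\infty,\infty]$ that is finite with positive probability. This is the function $\Psi$ of the Luce model with head start $D=|W|$, given to $a$ if $W\geq0$ and to $b$ otherwise. If the backward pair ignores both types, we obtain the reverse of such a model.

In the remaining case, Proposition \ref{dich} lets us name the types so that the backward pair $(\mu,\nu)$ ignores $b$ but not $a$, and the forward pair ignores $a$. Write test monomials as $f(x)g(u)$. The backward ratio is a function $R(f)$ of $f$ alone. From $f=xf+(1-x)f$ we get
\[ R(f)=\omega R(xf)+(1-\omega)R((1-x)f),\qquad \omega=\nu(xfg)/\nu(fg). \]
If $R(xf)\neq R(f)$, this equation determines $\omega$, which is then independent of $g$. Hence for all $f,g,\tilde g$,
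\[ \bigl[\mu(xfg)\nu(fg)-\mu(fg)\nu(xfg)\bigr]\,\bigl[\nu(xfg)\nu(f\tilde g)-\nu(xf\tilde g)\nu(fg)\bigr]=0. \]
Fix $g$ and $\tilde g$. The first factor does not vanish for all $f$, since $a$ is not ignored. By Lemma \ref{moments} the second one does, so $\nu(fg)/\nu(f\tilde g)$ is independent of $f$. Since $\mu(fg)=R(f)\nu(fg)$, both $\nu$ and $\mu$ are product measures, with the same factor in $u$. As the forward pair ignores $a$, it follows that
\[ J_a=\alpha(dx)\otimes\beta(du),\qquad J_b=\lambda\,\frac{\alpha(dx)}{1-x}\otimes u\beta(du) \]
with $\lambda>0$ and nonzero locally finite measures $\alpha,\beta$ on $(0,1)$.

By \eqref{stream}, $\partial_xJ_a+\partial_uJ_b=0$. Separating the variables gives
\[ \alpha'=-\kappa\alpha/(1-x),\qquad \lambda(u\beta)'=\kappa\beta \]
for some real $\kappa$. So $\alpha$ and $u\beta$ have densities proportional to $(1-x)^\kappa$ and $u^{\kappa/\lambda}$. Since $J_b$ is finite, $\kappa>0$. Integrating \eqref{stream},
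\[ \Psi(x,u)=\gamma_0+\gamma(1-x)^\kappa u^{\kappa/\lambda},\qquad\gamma>0, \]
and $0\leq\Psi\leq1$ gives $\gamma_0\geq0$ and $\gamma_0+\gamma\leq1$. In the two-sided model with $a\in\X_+$ and $b\in\X_-$,
\[ \Psi(x,u)=P\bigl(T>-\theta_a^{-1}\log(1-x)-\theta_b^{-1}\log u\bigr). \]
The two functions agree for $\theta_a=1/\kappa$ and $\theta_b=\lambda/\kappa$.
\end{proof}

By Lemma \ref{rep}, we can read off the curve of a pair from these three models. While $a$ is running, $u=F_b$ is a function of $x=F_a\in(0,1)$. Either $u\equiv0$, or $u\equiv1$, or $u$ is given by one fixed row of the following table. Here $\rho>0$ is nonrandom and $K$ is random.
\begin{equation}\label{table}
\begin{array}{ccll}
\text{sign of }a&\text{sign of }b& u(x)&\\ \hline
+&+&\max(0,\,1-K(1-x)^\rho)& K>0\\
-&-&\min(1,\,Kx^\rho)& K>0\\
+&-&\min(1,\,K(1-x)^{-\rho})& 0<K<1\\
-&+&\max(0,\,1-Kx^{-\rho})& 0<K<1
\end{array}
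\end{equation}
A choice of signs and of $\rho$ for which this holds is a \emph{description} of the pair. Interchanging $a$ and $b$ replaces $\rho$ by $1/\rho$. Put $w_a=1-F_a$ if $a$ has sign $+$, and $w_a=F_a$ if it has sign $-$. While both types are running,
\begin{equation}\label{ode}
dF_b/dF_a=\rho\,w_b/w_a.
\end{equation}

\subsection{Three types}
The next two lemmas show how the pairs fit together. Let $a,b,c$ be distinct. The triple $(b,a,c)$ has a \emph{late start} if, with positive probability, there is a time when $a$ is running, $b$ has started and $c$ has not. It has an \emph{early finish} if, with positive probability, there is a time when $a$ is running, $b$ has finished and $c$ has not.

\begin{lem}\label{late}
Suppose that $(b,a,c)$ has a late start.
\begin{enumerate}
\item The triple has no early finish.
\item If $a$ has sign $+$ in a description of the pair $a,b$, then $F_a=F_b$ whenever $a$ is running, $b$ has started and $c$ has not finished.
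\end{enumerate}
\end{lem}

Write $a\sim b$ if $F_a=F_b$ whenever both types are running. This is weaker than being twins, since one of the types may finish before the other starts. Such a pair has both descriptions $(+,+)$ and $(-,-)$, with $\rho=1$. For every other pair, fix a model given by Proposition \ref{two} and the corresponding description.

\begin{lem}\label{signs}
\mbox{}
\begin{enumerate}
\item If $F_a=F_b$ whenever $a$, $b$ and $c$ are all running, then $a\sim b$. In particular, $\sim$ is an equivalence relation.
\item One can give each type $a\in\X$ a single sign and a weight $\theta_a>0$ so that every pair $a,b$ is described by its two signs and $\rho=\theta_b/\theta_a$. For inequivalent types this is the description fixed above. Equivalent types have the same sign and weight.
\end{enumerate}
\end{lem}

\subsection{Any number of types}
\begin{proof}[Proof of Theorem \ref{main}]
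We prove necessity, and may assume $|\X|\geq2$. Take the signs and weights of Lemma \ref{signs}. Lemmas \ref{late} and \ref{signs} give the first of the following rules, and reversal gives the second.
\begin{itemize}
\item[$(+)$] Let $a$ have sign $+$. Suppose that, with positive probability, at some time $a$ is running, $b$ has started and $c$ has not. Then $F_a=F_b$ whenever $a$ is running, $b$ has started and $c$ has not finished. In particular $b\sim a$, and $b$ has sign $+$.
\item[$(-)$] Let $a$ have sign $-$. Suppose that, with positive probability, at some time $a$ is running, $b$ has finished and $c$ has not. Then $c$ has sign $-$.
\end{itemize}

\emph{Case 1: both signs occur.} Let $\X_\pm$ be the set of types with sign $\pm$. Take $a,c\in\X_+$ and $b\in\X_-$, and suppose that $\sigma_a<\sigma_c$ with positive probability. We work on this event. By $(+)$, type $b$ has not started just after $\sigma_a$. By the third row of \eqref{table}, this forces $\tau_a\leq\sigma_b$. So $a$ has finished while $b$ is running, and $(-)$ shows that $\tau_c\leq\sigma_b$ as well. Just after $\sigma_c$, type $c$ is running, $a$ has started and $b$ has not. By $(+)$, $F_c=F_a$ at these times. This contradicts $F_c(\sigma_c)=0<F_a(\sigma_c)$.

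Thus all types in $\X_+$ start together, and symmetrically all types in $\X_-$ finish together. For pairs of equal sign this means $K=1$ in \eqref{table}. Fixing $a\in\X_+$ and $b\in\X_-$, we get
\begin{equation}\label{powers}
1-F_c=(1-F_a)^{\theta_c/\theta_a}\quad(c\in\X_+),\qquad F_d=F_b^{\theta_d/\theta_b}\quad(d\in\X_-).
\end{equation}
The pair $a,b$ follows a two-sided model. Rescale all weights by a common factor so that $\theta_a,\theta_b$ are its weights. By \eqref{powers}, the whole model is then given by the two-sided construction with the same $T$.

It remains to check that $\gamma_0=0$ if $|\X|\geq3$. By symmetry, let $c\in\X_+$ be different from $a$. On the event $T=\infty$, the types $a$ and $c$ run before $b$ starts. If $\gamma_0>0$, then $(+)$ gives $\theta_a=\theta_c$. By \eqref{powers} these types would be twins, which is excluded.

\emph{Case 2: all signs are equal.} After a reversal, all signs are $+$. For distinct types write $ab|c$ if $P(\sigma_a<\sigma_c,\ \sigma_b<\sigma_c)>0$.

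Suppose first that there is no such triple. Then in every finite $\Y$ with at least two elements, all types but at most one start together at the last starting time $\sigma$. Define $D_a\in[0,\infty]$ by $F_a(\sigma)=1-e^{-\theta_aD_a}$. This variable is determined by the curve of the pair $a,b$, for any $b\neq a$, so its law does not depend on $\Y$. The events $\{D_a>0\}$ are disjoint, so $\sum_{a\in\X}P(D_a>0)\leq1$. Hence there is a pair $(\xi,D)$ with $P(\xi=a,\,D\in\cdot\,)=P(D_a\in\cdot\,)$ on $(0,\infty]$ for all $a$. By the first row of \eqref{table}, the model is the Luce model with this head start.

Suppose now that $ab|c$ for some triple. We claim that every such triple satisfies
\begin{equation}\label{key}
F_a\equiv F_b\quad\text{or}\quad\tau_c\leq\max(\sigma_a,\sigma_b),\qquad\text{almost surely.}
\end{equation}
We may assume that $\sigma_b\leq\sigma_a<\sigma_c$ has positive probability, so that $(+)$ applies. It shows that $\sigma_a=\sigma_b$ on this event. So $(+)$ also applies with $a$ and $b$ interchanged. On any curve with $\tau_c>\max(\sigma_a,\sigma_b)$, we therefore have $F_a=F_b$ just after $\max(\sigma_a,\sigma_b)$. Then $F_a\equiv F_b$ by \eqref{table}, which proves \eqref{key}.

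By $(+)$, $a\sim b$. As $a$ and $b$ are not twins, with positive probability one of them finishes before the other starts. By \eqref{key}, $bc|a$ or $ac|b$ holds, so $c$ is equivalent to $a$ and $b$ too. For any further type $d$ we have $ad|c$ or $ab|d$, according as $d$ starts before $c$ or not. Hence all types are equivalent.

Fix a finite $\Y$ containing $a,b,c$. The curve now splits $\Y$ into blocks which run one after the other, and the functions $F$ coincide within each block. Three distinct starting times would contradict \eqref{key}, so there are at most two blocks. Let $\mathcal Z$ be the family of sets that occur as the second block with positive probability. Since the model is reduced, any two types are separated by a member of $\mathcal Z$. Moreover, \eqref{key} says that for $Z,Z'\in\mathcal Z$,
\begin{equation}\label{sep}
\text{if $Z'$ separates two types lying outside $Z$, then $Z\cap Z'=\emptyset$.}
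\end{equation}

A member $Z$ that omits two types is a singleton. Indeed, let $Z'$ separate the two omitted types, and let $e\in Z'$. Then $Z\cap Z'=\emptyset$. If $Z$ contained distinct types $d,d'$, we could find $Z''$ containing, say, $d$ but not $d'$. By \eqref{sep}, $Z'\cap Z''=\emptyset$. So $e$ and $d'$ lie outside $Z''$ and are separated by $Z$. This gives $Z\cap Z''=\emptyset$, although both sets contain $d$.

In particular $\{c\}\in\mathcal Z$. A member separating $a$ and $b$ omits one of them, and also omits $c$ by \eqref{sep}, so it is a second singleton. Suppose that $\Y\setminus\{d\}\in\mathcal Z$ for some $d$. One of our two singletons is $\{e\}$ with $e\neq d$. Then $\Y\setminus\{d\}$ separates $d$ from a third type and contains $e$, contrary to \eqref{sep}. So all members of $\mathcal Z$ are singletons.

Consequently the reverse model has no triple $ab|c$. All its types are equivalent, so they can be given the sign $+$. By the first part of Case 2, it is a Luce model with a head start.
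\end{proof}

\section{Consequences and examples}
If $\X$ is a topological space, call a model \emph{continuous} if each probability $p_S(\pi)$ depends continuously on the types of the alternatives in $S$.

\begin{corol}\label{cont}
A strictly positive continuous model on a connected space of types is $L$-decomposable if and only if it is a Luce model or the reverse of one.
\end{corol}
\begin{proof}
Apply Theorem \ref{main} after identifying twins. Let $q_k(a,b)$ be the probability that one alternative of type $a$ precedes $k$ others of type $b$, and $q'_k(a,b)$ the probability that it follows them. Both are continuous, and equal $1/(k+1)$ when $a=b$.

Suppose that the model is two-sided, and let $a\in\X_+$, $b\in\X_-$. The distribution function $G$ of $T$ is nonnegative and concave on $[0,\infty)$, hence subadditive. With independent exponential variables $U,V$ of rates $\theta_a,\theta_b$,
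\[ q_1(b,a)=EG(U+V)\leq EG(U)+EG(V)\leq q'_4(a,b)+q_4(b,a). \]
By connectedness, one of the sets $\X_\pm$ meets the closure of the other. At such a point we obtain $1/2\leq2/5$, a contradiction.

Up to reversal, the model is therefore a Luce model with a head start. Suppose that a class $C$ of twins has a positive head start with positive probability. Then an alternative with type in $C$ has $X_i<0$ with some probability $\varepsilon>0$. So $q_k(a,b)\geq\varepsilon$ for all $k$, all $a\in C$ and all $b\notin C$. Choosing $k>1/\varepsilon$ shows that $C$ is open. It is closed by continuity. Hence $C=\X$ and the model is uniform, which is a Luce model.
\end{proof}

In an \emph{order statistics model} the $X_i$ are independent, with a continuous distribution function $G_a$ for type $a$. In a \emph{Thurstone model}, $\X=\mathbb R$ and $G_a(t)=G(t-a)$.

\begin{corol}\label{thurstone}
\mbox{}
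\begin{enumerate}
\item Let all $G_a$ have the same interval as their support. The order statistics model is $L$-decomposable if and only if the functions $1-G_a$ are powers of one another, or the functions $G_a$ are.
\item Let $G$ be continuous, and strictly increasing on some interval. The Thurstone model is $L$-decomposable if and only if, up to location and scale, $G(t)=1-\exp(-e^t)$ or $G(t)=\exp(-e^{-t})$.
\end{enumerate}
\end{corol}
\begin{proof}
The stated distributions give the Luce model or its reverse. Conversely, in the first part the model is strictly positive, and all types start together and finish together. This excludes head starts and two-sided models. By Lemma \ref{rep}, the curve of $(G_a,G_b)$ is that of a Luce model or of its reverse, which is the assertion.

In the second part, restrict $a$ to a small interval around $0$. There the model is strictly positive and continuous. By Corollary \ref{cont} we may assume, up to reversal, that it is a Luce model with $\theta_0=1$. By Lemma \ref{rep}, $\Lambda=-\log(1-G)$ satisfies $\Lambda(t-a)=\theta_a\Lambda(t)$ for all $t$ and all small $a$. So $0<\Lambda<\infty$ everywhere, and the increments of the continuous function $\log\Lambda$ do not depend on $t$. Hence $\log\Lambda$ is affine.
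\end{proof}

Csisz\'ar \cite{Cs1} calls an ordering of labelled alternatives \emph{bi-decomposable} if its inverse permutation is also $L$-decomposable. For consistent models, her two strengthenings of $L$-decomposability behave in opposite ways.

\begin{corol}
Every strictly positive $L$-decomposable model is $L_S$-decomposable on all menus. If it is also continuous on a connected space, and every menu of size four is bi-decomposable under some labelling, then it is uniform.
\end{corol}
\begin{proof}
The first statement follows from Theorem \ref{main} and Proposition \ref{product}. For the second, we may assume by Corollary \ref{cont} that we have a Luce model. Bi-decomposability requires $p(1324)p(2413)=p(1423)p(2314)$. By \eqref{luce}, this means $(\theta_1-\theta_2)(\theta_3-\theta_4)=0$. So the weight takes at most three values. It is continuous, and therefore constant.
\end{proof}

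\begin{example}[Failure of the choice axiom]
In a two-sided model take $\gamma=1$ and all weights equal to $1$. Let $i,i'$ have types in $\X_+$, and let $j$ have a type in $\X_-$. By \eqref{formula}, the odds of $i$ against $j$ for the first place are $1:3$ on the menu $\{i,j\}$, and $1:4$ on $\{i,i',j\}$. The axiom fails in every two-sided model: $j$ is first with probability at least $P(X_j<0)>0$, however many copies of $i$ are added.
\end{example}

\begin{example}[Positivity is needed]
Place the alternatives of type $a$ independently and uniformly in $(0,1)$. Insert all alternatives of type $b$, consecutively and in uniform order, at an independent random point of $(0,1)$ with an arbitrary law. If $A$ or $B$ contains only one type, conditional independence holds by symmetry. Otherwise $A\prec B$ determines the sequence of types, and it holds again. So this model is $L$-decomposable. Its curve is not of the form \eqref{table}.
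\end{example}

\begin{example}[Large menus are needed]\label{bounded}
Fix $N\geq3$ and $0<\varepsilon<1/N$, and let the types $a_i$ lie in $[0,1]$. On a menu $S$ of size at most $N$, choose $i$ first with probability $1/|S|+\varepsilon(a_i-\bar a_S)$, where $\bar a_S$ is the mean type. Order the rest uniformly. These distributions are strictly positive, continuous and $L$-decomposable. They are consistent, because
\[ (a_i-\bar a_{S\cup j})+(a_j-\bar a_{S\cup j})/|S|=a_i-\bar a_S. \]
They come neither from a Luce model nor from its reverse. So Corollary \ref{cont} fails for models that are defined only on menus of bounded size.
\end{example}

\section{Discussion}
On one menu, $L$-decomposability is a weak restriction with exponentially many parameters. By Theorem \ref{main}, if a distribution on $n$ alternatives of distinct types belongs to a strictly positive reduced $L$-decomposable model, then at most $2n$ continuous parameters describe it. By Corollary \ref{cont}, a strictly positive random utility model that depends continuously on covariates in a connected space, and differs from the Luce model and its reverse, must violate one of the conditional independence relations on some menu. When the alternatives fall into two separate classes, \eqref{formula} provides another option, with a closed form for the ordering of every subset.

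Our argument does not bound the size of a menu on which a violation appears. Nor does it classify the distributions on a single finite menu all of whose marginals are $L$-decomposable. Example \ref{bounded} shows that the answer to that question is different.

\section{Proofs}
\begin{proof}[Proof of Proposition \ref{product}]
Consider a model with a head start, and let $N=\{i\in S:X_i<0\}$. All elements of $N$ have the same type. Given $N$, they come first in uniform order, and by lack of memory the others follow in Luce order. Hence the ratio of $p_S(\pi)$ to \eqref{luce} is a positive function $g(a,\ell)$ of the type $a$ of $\pi(1)$ and the length $\ell$ of the initial run of that type. Put $g(a,0)=1$. Give the factor $g(a,k)/g(a,k-1)$ to each set of $k$ alternatives of type $a$, and the factor $1$ to all other sets. This writes the ratio as a product over the sets $\pi\{1:k\}$, and \eqref{luce} is such a product too.

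In the two-sided model, a menu with $S_+$ or $S_-$ empty follows the Luce model or its reverse. Otherwise, let $k_1$ be the first position in $\pi$ occupied by $S_+$, and $k_2$ the last position occupied by $S_-$. Let $\gamma_0=0$, and suppose $k_1<k_2$, which forces $T>0$. Use the variables
\[ t_+=X_{\pi(k_1)},\qquad t_-=T-X_{\pi(k_2)},\qquad g_k=X_{\pi(k+1)}-X_{\pi(k)}\quad(1\leq k<n). \]
The change of variables has Jacobian $1$, and the ordering is $\pi$ exactly when all of them are positive. The joint density of $T$ and the $X_i$ becomes
\[ \gamma\prod_i\theta_i\cdot\exp\Bigl(-(1+\theta_+(S))t_+-(1+\theta_-(S))t_--\sum_kh(\pi\{1:k\})g_k\Bigr), \]
and integration gives \eqref{formula}. The remaining orderings make up the event $S_-\prec S_+$, whose probability is
\[ 1-\gamma\,\frac{\theta_+(S)}{1+\theta_+(S)}\cdot\frac{\theta_-(S)}{1+\theta_-(S)}. \]
Given this event, $S_-$ is in reverse Luce order and $S_+$ is independently in Luce order. This gives \eqref{formula} with the stated $h(S_-)$.

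If $\gamma_0>0$, there are only two types. Compared with \eqref{formula}, mass $\gamma_0$ is moved from the event $S_-\prec S_+$ to the event $S_+\prec S_-$. The orderings within each of these events are equally likely, so only $h(S_-)$ and $h(S_+)$ change.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rep}]
Let $X_i^{(n)}$ be the proportion of the alternatives in $\Y\times\{1,\ldots,n\}$ that precede $i$. By exchangeability it converges almost surely to a limit $X_i$, and $i\prec j$ implies $X_i\leq X_j$. The law of $(X_i)$ is invariant under separate permutations within the types. By de Finetti's theorem for partially exchangeable sequences, the $X_i$ are conditionally independent given the limiting empirical distribution functions $F_a$, with distribution function $F_a$ for type $a$.

For $i\in\Y\times\{1,\ldots,n\}$, the numbers $X_i^{(n)}$ are equally spaced in $[0,1)$. Also $E|X_i^{(n)}-X_i|$ depends only on $n$ and the type of $i$, and tends to $0$. Hence the average of the $F_a$ is the uniform distribution function. So the $F_a$ are continuous, there are no ties, and the $X_i$ induce $\prec$.

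In any representation by continuous distribution functions, $F_a(X_i)$ is the limiting frequency with which alternatives of type $a$ precede $i$. The points $F(X_i)$ are dense in the curve, which proves the last statements.
\end{proof}

\begin{proof}[Proof of Lemma \ref{either}]
Put $H=\{A\prec B\}$, $H_1=\{A\cup j\prec B\}$ and $H_2=\{A\prec B\cup j\}$. Let $f$ be a function of the order of $A$ with $E(f\mid H_2)=0$, and let $g$ be a function of the order of $B$ with $E(g\mid H_1)=0$.

Conditional independence given $H_1$ yields $E(fg;H_1)=0$. The event $H\setminus H_1$ is the part of $H_2$ on which $j$ is not first in $B\cup j$. So conditional independence given $H_2$ yields $E(fg;H\setminus H_1)=0$. Finally, conditional independence given $H$ yields
\[ E(f\mid H)\,E(g\mid H)=E(fg\mid H)=0. \]
Thus the first factor vanishes for all such $f$, or the second vanishes for all such $g$.
\end{proof}

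\begin{proof}[Proof of Lemma \ref{moments}]
The test monomials span the polynomial multiples of $x(1-x)u(1-v)$, so the first statement follows from the Weierstrass theorem. Each moment extends to a bounded holomorphic function of the exponents on a product of right half-planes, and so do $\Phi_1$ and $\Phi_2$. A bounded holomorphic function on the right half-plane that vanishes at all large integers is zero, because these points violate the Blaschke condition. Applying this to one variable at a time proves the last statement. It also shows that $\Phi_1\Phi_2$ vanishes on the whole connected domain if it vanishes at the positive integers. Then one of the factors is zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{late}]
While $a$ is running, $u$ and $v$ are nondecreasing, locally Lipschitz functions of $x$, by \eqref{table}. So for $\varphi$ vanishing outside $\Omega$,
\[ J_a(\varphi)=\int_0^1E[\varphi]\,dx,\quad J_b(\varphi)=\int_0^1E[\varphi u']\,dx,\quad J_c(\varphi)=\int_0^1E[\varphi v']\,dx, \]
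where $\varphi$ is evaluated at $(x,u(x),v(x))$. If $u>0$ and $v=0$ at some $x$, the same holds slightly to the left of $x$. Hence a late start implies $J_a(\Omega\cap\{v=0\})>0$.

\emph{The forward pair does not ignore $c$.} The $v$-marginal of the unrestricted current $J_c$ is uniform, so $J_c(v=0)=0$. The positive ratio $R(m)$ therefore tends to $0$ as $l\to\infty$.

\emph{The forward pair does not ignore $a$.} Otherwise, there are constants $\kappa_l>0$ such that for almost all $x$,
\begin{equation}\label{forw}
(1-x)E[u(1-v)^lv']=\kappa_lE[u(1-v)^{l+1}],\qquad l\geq1.
\end{equation}
Dividing by $1-x$ and integrating gives $\int_0^1E[u(1-v)^2](1-x)^{-1}dx<\infty$. So $v(1-)=1$ on the event $u\not\equiv0$. On the curves that witness the late start, $v$ therefore takes the value $0$ and tends to $1$. In \eqref{table} this is possible only if the pair $a,c$ has signs $(+,+)$. Then $(1-x)v'=\rho(1-v)$ where $v>0$. With $q(x)=E[u;v=0]$, equation \eqref{forw} becomes
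\[ (\rho-\kappa_l)E[u(1-v)^{l+1}]=\rho\,q(x). \]
Here $\kappa_l<\rho$, because $q$ is not almost everywhere zero. These moments determine the finite measure $E[u(x);v(x)\in\cdot\,]$ on $[0,1)$. So for almost all $x$, this measure is $q(x)$ times a fixed finite measure. Taking total masses, $E[u;v<1]$ is a constant multiple of $q(x)$. But $q(x)\to0$ as $x\to1$. On the other hand, the event $v<1$ does not depend on $x$, so $E[u;v<1]$ is nondecreasing and not identically zero. This is a contradiction.

By reversal, an early finish would imply that the backward pair does not ignore $a$ either. This contradicts Proposition \ref{dich} and proves part 1.

For part 2, Proposition \ref{dich} shows that the backward pair ignores both $a$ and $c$. So there are new constants $\kappa_k>0$ such that, for every Borel set $C\subset[0,1)$ and almost all $x$,
\begin{equation}\label{back}
xE[u^ku';v\in C]=\kappa_kE[u^{k+1};v\in C],\qquad k\geq1.
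\end{equation}
Take $C=[0,1)$ if $c$ has sign $+$ in the pair $a,c$, and $C=\{0\}$ if it has sign $-$. By \eqref{table}, the event $H=\{v(x)\in C\}$ does not depend on $x$. It contains the curves that witness the late start. If $b$ had sign $-$ in the pair $a,b$, then on these curves $u$ would equal $1$ for some $x<1$, which is an early finish. So the pair $a,b$ has signs $(+,+)$. With $\rho$ now belonging to this pair, $(1-x)u'=\rho(1-u)$ where $u>0$.

Put $e_k(x)=E[u^k;H]$. These functions are locally absolutely continuous and not identically zero. Equation \eqref{back} can be written in two ways:
\[ xe_{k+1}'=(k+1)\kappa_ke_{k+1},\qquad \rho x(e_k-e_{k+1})=\kappa_k(1-x)e_{k+1}. \]
By the first, each $e_k$ with $k\geq2$ is a positive multiple of a power of $x$. By the second,
\[ \frac{e_k}{e_{k+1}}=1-\frac{\kappa_k}{\rho}+\frac{\kappa_k}{\rho x}. \]
Hence $\kappa_k=\rho$ for $k\geq2$. Now \eqref{back} with $C=[0,1)$ reads $E[u^k(x-u);v<1]=0$. Combining $k=2$ and $k=3$ gives $E[u^2(x-u)^2;v<1]=0$ for almost all $x$. By continuity, $u=x$ on the part of the curve that lies in $\Omega$.
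\end{proof}

\begin{proof}[Proof of Lemma \ref{signs}]
1. The three types run together with positive probability, so the curve of the pair $a,b$ can contain an arc of the diagonal. By \eqref{ode}, the two signs are equal and $\rho=1$. After a reversal, they are $(+,+)$. Suppose $a\not\sim b$. After interchanging $a$ and $b$ if necessary, with positive probability $\sigma_a<\sigma_b<\tau_a=\tau_b$ and $F_a\neq F_b$ throughout $(\sigma_b,\tau_b)$. By assumption $c$ does not run in this interval, so $F_c\equiv0$ or $F_c\equiv1$ there. If the first case has positive probability, then $(b,a,c)$ has a late start, and part 2 of Lemma \ref{late} is contradicted. If the second has, then the time $\sigma_b$ witnesses both a late start and an early finish of $(c,a,b)$, contradicting part 1 of that lemma. So $a\sim b$. Transitivity follows at once.

2. Take three distinct types and any descriptions of their three pairs. Say that a type \emph{switches} if its signs in its two pairs differ. We claim that either no type switches, or exactly two do and these two are equivalent.

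Consider an interval on which all three types run, and multiply the equations \eqref{ode} around the triangle. With $O_y=F_y/(1-F_y)$ we get
\begin{equation}\label{triangle}
\rho_{ab}\rho_{bc}\rho_{ca}\,O_a^{\delta_a}O_b^{\delta_b}O_c^{\delta_c}=1,
\end{equation}
where $\delta_y=\pm1$ if $y$ switches and $\delta_y=0$ otherwise. Each $O_y$ increases strictly along this arc. So if any $\delta_y$ is nonzero, both values $\pm1$ occur. This excludes a single switch.

Suppose that exactly $a$ and $b$ switch. Then $O_b=\lambda O_a$ with a constant $\lambda$, so
\[ \frac{dF_b}{dF_a}=\frac{F_b(1-F_b)}{F_a(1-F_a)}. \]
Comparison with \eqref{ode} gives $1-w_b=\rho(1-w_a)$. By monotonicity the signs in the pair $a,b$ are equal, say $(+,+)$. Then $F_b=\rho F_a$ and $1-F_b=(\rho/\lambda)(1-F_a)$. Adding these gives $\rho=\lambda=1$. So $F_a=F_b$ on every such arc, and $a\sim b$ by part 1.

Suppose that all three types switch. If every pair had unequal signs, all $\delta_y$ would be equal, which is excluded. So we may name the types so that $a,c$ has signs $(+,+)$, $b,c$ has signs $(-,-)$, and $a,b$ has signs $(-,+)$. Put $z=F_c$. On a curve where the three types run together, \eqref{table} gives
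\[ F_a=1-K_1(1-z)^{\rho_1},\qquad F_b=K_2z^{\rho_2},\qquad F_a^{\rho_3}(1-F_b)=K_3>0 \]
for all $z\in(0,1)$ with $F_a>0$ and $F_b<1$. The last equation keeps $F_a$ and $1-F_b$ away from zero, so these formulas hold on all of $(0,1)$. Its logarithmic derivative gives
\[ \rho_3\rho_1K_1\,\frac{(1-z)^{\rho_1-1}}{F_a}=\rho_2K_2\,\frac{z^{\rho_2-1}}{1-F_b}. \]
Letting $z\to0$ gives $\rho_2=1$, and letting $z\to1$ gives $\rho_1=1$. Then the left side decreases strictly and the right side increases, a contradiction. The claim is proved.

If all types are equivalent, give each the sign $+$ and the weight $1$. Otherwise, the claim shows that a type has the same sign in all its pairs with inequivalent types; take this as its sign. If $a\sim b$, describe this pair using the sign of $a$, and take $c\not\sim a$. Neither $a$ nor $c$ switches, so $b$ does not, and $b$ has the same sign as $a$. Now no type switches in any triangle. By \eqref{triangle}, $\rho_{ab}\rho_{bc}\rho_{ca}=1$ for all triples, so $\rho_{ab}=\theta_b/\theta_a$ for suitable weights.
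\end{proof}

\begin{thebibliography}{99}
\bibitem{BM} H. D. Block and J. Marschak, Random orderings and stochastic theories of responses, in \emph{Contributions to Probability and Statistics}, Stanford University Press, 1960, 97--132.
\bibitem{CE} H. S. Choi and S. N. Evans, Doob--Martin compactification of a Markov chain for growing random words sequentially, arXiv:1605.03512.
\bibitem{CFV} D. E. Critchlow, M. A. Fligner and J. S. Verducci, Probability models on rankings, \emph{J. Math. Psych.} 35 (1991), 294--318.
\bibitem{Cs1} V. Csisz\'ar, Conditional independence relations and log-linear models for random permutations, arXiv:0711.2564.
\bibitem{Cs2} V. Csisz\'ar, Markov bases of conditional independence models for permutations, \emph{Kybernetika} 45 (2009), 249--260.
\bibitem{GP} A. Gnedin and J. Pitman, Self-similar and Markov composition structures, arXiv:math/0505687.
\bibitem{Luce} R. D. Luce, \emph{Individual Choice Behavior}, Wiley, New York, 1959.
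\bibitem{Plackett} R. L. Plackett, The analysis of permutations, \emph{Appl. Statist.} 24 (1975), 193--202.
\bibitem{Strauss} D. Strauss, Some results on random utility models, \emph{J. Math. Psych.} 20 (1979), 35--52.
\bibitem{SW} B. Sturmfels and V. Welker, Commutative algebra of statistical ranking, arXiv:1101.1597.
\bibitem{Turvey} L. Turvey, Permutations from ranking independent random variables, arXiv:2610.11895.
\bibitem{Yellott} J. I. Yellott, The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution, \emph{J. Math. Psych.} 15 (1977), 109--144.
\end{thebibliography}
\end{document}
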